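# Learning Deterministic Pushdown Automata in Polynomial Time Under Accessible Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of pushdown automata when the teacher gives access to the stack of the hidden automaton. Michaliszyn and Otop showed that deterministic visibly pushdown automata (DVPA) are learnable in polynomial time if the learner may read the stack and overwrite it once per query. We prove that the same queries suffice for all deterministic pushdown automata, including those whose ε-transitions both push and pop. The running time is polynomial in the size of the hidden automaton and the length of the longest counterexample.

We also weaken the queries. For real-time automata, it is enough to see the height of the stack and to copy the stack from one run into another. For DVPA, the stack need not be observed at all: besides membership and equivalence queries, either copying alone or overwriting alone (over a known stack alphabet) suffices. With grammar-compressed words, our DVPA learner and a suitable teacher both run in time polynomial in the size of the hidden automaton alone.

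**Keywords and phrases** deterministic pushdown automata, visibly pushdown automata, active learning

## 1 Introduction

Deterministic pushdown automata (DPDA) are a basic model of parsers and recursive programs. Real-time DPDA (rt-DPDA) have no ε-transitions. In deterministic visibly pushdown automata (DVPA) [3], the input letter moreover dictates whether the automaton pushes or pops.

In active learning, a learner reconstructs a hidden automaton by questioning a teacher. Angluin's $L^*$ algorithm [4] learns finite automata in polynomial time from membership and equivalence queries. It relies on the minimal automaton being canonical. This fails already for DVPA, where minimal automata are not unique [2] and minimization is NP-complete [8].

Michaliszyn and Otop [16] therefore gave the learner access to the stack. Their learner can read the stack, and it can overwrite the stack once during a queried run. They proved that DVPA are then learnable in polynomial time [16, Theorem 9], also with compressed words [16, Theorem 12]. They left four questions open:

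1. Can reading the stack be avoided?
2. Is it enough to copy the stack between runs, without inspecting it?
3. Can all rt-DPDA be learned?
4. Can all DPDA be learned, although some states occur only inside sequences of ε-transitions?

We answer all four positively. As in [16], the first two concern DVPA.

### 1.1 Our framework and results

A *stack-content query* returns the stack reached on a word, and a *height query* returns only its length. A *reset query* asks whether a run accepts when its stack is replaced, at one point, with a stack written by the learner. In a *copy query*, the replacement is the stack of another run, and the learner never sees it.

**Table 1.** Polynomial-time learners. All of them also use membership and equivalence queries. Here $n$ is the number of states of the target.

| Target | Further queries | Hypotheses | Reference |
|---|---|---|---|
| DVPA | stack-content and reset | DVPA | [16] |
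| DPDA | stack-content and reset | DPDA with at most $n+4$ states | Theorem 7 |
| rt-DPDA | height and copy | rt-DPDA | Theorem 8 |
| DVPA | copy only, or reset only (known stack alphabet) | DVPA with at most $n$ states | Theorems 10 and 12 |

The time bounds are polynomial in the size of the hidden automaton and of the counterexamples. For DVPA, Theorem 12 removes the dependence on counterexamples by means of compression. Our hypotheses use their own stack alphabets and need not be minimal.

The main obstacle is the limit of one stack replacement per query. It lets us test a state only if we can actually drive the target to that state. We therefore do not require the hypothesis to follow the target's run on the input. Instead, it follows the run on another word, in which every completed subcomputation is replaced with a stored one. If this replacement changes the answer, we obtain two runs with the same stack, and one query tells their states apart.

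For DPDA, we also represent a state inside an ε-sequence by a word together with a marked position of the stack. A further difficulty is that ε-transitions can inspect the stack and restore it unnoticed. We show that such inspections depend on only polynomially many stack patterns, which the learner never has to identify.

### 1.2 Related work

The closest work is [16], from which we take the setting, the queries of Theorem 7, and the idea of compressing counterexamples. We know of no earlier polynomial-time learner for all DPDA under stack access.

Without stack access, DVPA can be learned in canonical or modular forms [9, 13], which also underlie V-Star [12]. These forms can be exponentially larger than a smallest DVPA [2]. Ishizaka [10] learns simple deterministic languages using context-free grammars as hypotheses. For general context-free grammars there are cryptographic obstacles [5]. Real-time one-counter automata have been learned with counter-value queries [6, 14]. Mathew, Penelle and Sreejith [15] learn deterministic one-counter automata in polynomial time from membership queries and shortest counterexamples, without access to the counter.

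We use several known techniques. Locating an error by replacing parts of a counterexample with representatives goes back to Shapiro [18], Rivest and Schapire [17], and, for trees, Drewes and Högberg [7]. The binary search in Section 7 is that of [17]. The function $\kappa$ in Section 4 is the state of an Aho–Corasick matcher [1]. It is standard that the ε-transitions of a *given* DPDA can be made popping (see, e.g., [11]). We cannot assume this form, because the teacher's answers refer to the automaton as it is.

## 2 Preliminaries

**Pushdown automata.** A DPDA $\mathcal T=(\Sigma,\Gamma,Q,q_0,\delta,F)$ has configurations $(q,\sigma)$ with $q\in Q$ and $\sigma\in\bot\Gamma^*$, the top of the stack being on the right. The *height* is $|\sigma|$, and the *head* consists of $q$ and the top symbol. A transition changes the state and replaces the top symbol with a word. The symbol $\bot$ stays at the bottom and occurs nowhere else.

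Each head has either a single ε-transition and no other transition, or exactly one transition for each letter. In the second case the head, and every configuration with this head, is *stable*. We assume that there is no infinite sequence of ε-transitions.

A *step* over $a\in\Sigma$ starts in a stable configuration and consists of the $a$-transition and all ε-transitions that follow. A word $z$ is *accepted from* a configuration if, after the initial ε-transitions and one step per letter of $z$, the state is in $F$. We write $(\mathrm{st}(x),SC(x))$ for the stable configuration reached from $(q_0,\bot)$ on $x$. We put $L(x)=1$ if $\mathrm{st}(x)\in F$, and $L(x)=0$ otherwise. Throughout, $n=|Q|$, and $|\mathcal T|$ is the length of the description of $\mathcal T$.

Automata that may block or diverge are covered as well, provided that such runs reject and stack-content queries report them. Indeed, every infinite ε-sequence visits a head from which it continues forever without removing that stack cell. Redirect such heads, and all missing transitions, to a new state that pops down to $\bot$ and rejects forever. The teacher then answers for this modified automaton, if we read the report as the stack $\bot$.

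**Visibly pushdown automata.** An rt-DPDA is a DPDA without ε-transitions. In a DVPA, $\Sigma$ is moreover partitioned into *calls* $\Sigma_c$, *local letters* and *returns*, and the learner knows the partition. A call pushes one symbol and a local letter leaves the stack unchanged; neither depends on the stack. A return pops the top symbol, or reads $\bot$ without removing it.

A word is *ascending* if it has no unmatched return, *grounded* if it has no unmatched call, and *well-matched* if it is both. The state reached on an ascending word does not depend on the initial stack. A well-matched word also leaves the stack unchanged.

**Table 2.** Queries. Here $x,u,z\in\Sigma^*$ and $\sigma\in\bot\Gamma^*$.

| Query | Input | Output |
|---|---|---|
| membership | $x$ | $L(x)$ |
| equivalence | an automaton | YES if it is equivalent to $\mathcal T$, otherwise a word on which they differ |
| stack-content | $x$ | $SC(x)$ |
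| height | $x$ | the length of $SC(x)$ |
| reset | $x,\sigma,z$ | whether $z$ is accepted from $(\mathrm{st}(x),\sigma)$ |
| copy | $x,u,z$ | whether $z$ is accepted from $(\mathrm{st}(x),SC(u))$ |

Reset queries are the single-reset membership queries of [16]. A copy query can be simulated by one stack-content query and one reset query.

We denote by $m$ the length of the longest counterexample received so far. For a word $w$, we write $w_{>i}$ for $w$ without its first $i$ letters.

## 3 The learning scheme

Our algorithms are variants of $L^*$ with a common outer loop.

**Probes and observations.** A *probe* is a function $\pi\colon Q\to\{0,1\}$. We use the indicator $\pi_F$ of $F$, and the probes
$$\pi_{\sigma,z}(q)=1\iff z\text{ is accepted from }(q,\sigma).$$
The learner stores descriptions of probes and evaluates them by queries.

Each algorithm specifies a set of words called *nodes*, which contains ε. It also specifies an *observation* $\mathrm{obs}(x)$ for every word $x$. Observations depend on a finite set $P$ of probes and become finer as $P$ grows. The learner keeps a finite set $C$ of *test words*, initially $\{\varepsilon\}$. We put
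$$x\equiv x'\iff \mathrm{obs}(xy)=\mathrm{obs}(x'y)\text{ for all }y\in C.$$

**Epochs and rounds.** An *epoch* is a period during which $P$ and $C$ do not change. It starts with the set of *selectors* $S=\{\varepsilon\}$ and an empty table of words called *witnesses*. For a node $x$, let $[x]$ be the selector equivalent to $x$. If there is none when $[x]$ is needed, we add $x$ to $S$. Selectors are thus pairwise inequivalent.

In each *round*, the learner builds a hypothesis from $S$ and the table, and asks an equivalence query. It processes a counterexample until it makes *progress* in one of two ways:

- It enlarges $P$ or $C$ so that two equivalent nodes become inequivalent, and starts a new epoch.
- It writes a word of length at most $m$ into a table entry that was empty or held a longer word.

Progress ends the round.

**Checks.** For nodes $x\equiv s$ and a word $y$, the procedure $\mathrm{check}(x,s,y)$ tests whether $xy\equiv sy$. If so, processing continues. Otherwise $\mathrm{obs}(xyy')\ne\mathrm{obs}(syy')$ for some $y'\in C$. The procedure then adds $yy'$ to $C$, which separates $x$ from $s$ and is progress.

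▶ **Lemma 1.** *Suppose that $\equiv$ always has at most $B$ classes of nodes, that the table has at most $W$ entries, and that every counterexample leads to progress. Then the learner finds an automaton equivalent to $\mathcal T$ within $B(W(m+1)+1)$ rounds. If filled entries are never replaced, $B(W+1)$ rounds suffice.*

**Proof.** The number of classes grows from one epoch to the next, so there are at most $B$ epochs. Every round of an epoch except the last changes an entry. An entry changes at most $m+1$ times in an epoch, or at most once if it is never replaced. ◀

In Sections 5 and 6, a new selector extends an older one by at most $m+2$ symbols, and checks have $|y|\le m+2$. So selectors and test words have length at most $B(m+2)$. The sets $S$, $P$ and $C$ have at most $B$ elements each.

## 4 Theoretical underpinnings

In this section $\mathcal T$ is an arbitrary DPDA. We describe its runs by words with marked stack positions and show that the relevant ones have polynomially many behaviours.

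▶ **Example 2.** After reading a letter, $\mathcal T$ may pop three symbols $A,B,C$ by ε-transitions, push them back, and enter a special state. On other stacks it may restore the first unexpected symbol and those above it, and enter another state. Stack-content queries show no change in either case. Thus a step that seems to leave a part of the stack alone may still depend on that part.

To restore a part of the stack, the automaton has to write it again. The next lemma limits what it can write.

▶ **Lemma 3.** *There are a set $D$ of nonempty words and a bound $K$ on their lengths, with $|D|$ and $K$ polynomial in $|\mathcal T|$, such that $SC(\varepsilon)\in D$ and the following holds. Suppose that a step leads from $(p,\sigma)$ to $(q,\sigma')$, and that the least height of its configurations, including the first and the last, is $h+1$. Then $\sigma'=\sigma_0\beta$, where $\sigma_0$ is the prefix of $\sigma$ of length $h$ and $\beta\in D$.*

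**Proof.** Take a head $(p,A)$ and $a\in\Sigma\cup\{\varepsilon\}$, where $a=\varepsilon$ if the head is not stable. Start in state $p$ with the one-cell stack $A$. Take the $a$-transition if $a\neq\varepsilon$, and then all ε-transitions. If the stack never becomes empty, put its final content into $D$.

This gives at most $n(|\Gamma|+1)(|\Sigma|+1)$ words, including $SC(\varepsilon)$. From a moment of least height onwards, a step is one of these runs performed on top of $\sigma_0$. Hence $\sigma'$ has the stated form.

To bound the lengths, let $\ell\ge1$ bound the length of the word written by one transition. Consider the ε-part of one of the runs above, and call a moment *low* if no later moment has a smaller height. The first low moment has height at most $\ell$, and the last moment is low. From one low moment to the next, the height grows by less than $\ell$. Two low moments cannot have the same head, since the transitions between them would then repeat forever. So $K=\ell n(|\Gamma|+1)$ suffices. ◀

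In particular, $|SC(x)|\le K(|x|+1)$. The set $D$ is used only in the analysis.

**Marked words.** A *marked word* is a word $x$ over $\Sigma\cup\{{\uparrow}\}$, where ${\uparrow}$ is a new symbol. Let $\bar x$ be $x$ with the marks erased, and let $\mathrm{cut}(x)$ be the number of marks. We think of a cut through the stack, which each mark raises by one cell.

Every marked word has one of three *statuses*: open, exit or void. For an open word $x$ we will have
$$SC(\bar x)=\mathrm{base}(x)\,\mathrm{up}(x),\qquad |\mathrm{base}(x)|=\mathrm{cut}(x),\qquad \mathrm{up}(x)\neq\varepsilon .$$
The status is defined inductively.

- The word ε is open.
- If $x$ is open and $|\mathrm{up}(x)|\ge2$, then $x{\uparrow}$ is open.
- If $x$ is open and $a\in\Sigma$, then $xa$ is open when $\mathrm{base}(x)$ is a proper prefix of $SC(\bar xa)$. Otherwise $xa$ is an exit, and we put $\mathrm{base}(xa)=\mathrm{base}(x)$.
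- All other marked words are void.

An open word $x$ is *flat* if $|\mathrm{up}(x)|=1$.

**Exit states.** Let $x$ be open. The step over $a$ after $\bar x$ *touches the cut* if the height equals $\mathrm{cut}(x)$ at some moment of it. Until the first such moment, only $\mathrm{up}(x)$ and the symbols replacing it are read, and the base is unchanged.

Let $e=xa$ be an exit. Its last step must touch the cut, so $\mathrm{cut}(e)\ge1$. Let $\mathrm{out}(e)$ be the state at the first touch. This state need not be reached at the end of any step. Nevertheless, for every stack $\rho$, the step over $a$ from $(\mathrm{st}(\bar x),\rho\,\mathrm{up}(x))$ passes through $(\mathrm{out}(e),\rho)$. Therefore
$$\pi_{\rho,z}(\mathrm{out}(e))\ \text{ is the answer to the reset query }\ (\bar x,\ \rho\,\mathrm{up}(x),\ az). \tag{1}$$
Taking $\rho=\mathrm{base}(e)$ gives
$$L(\bar ez)=\pi_{\mathrm{base}(e),z}(\mathrm{out}(e)). \tag{2}$$

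**Signatures.** Let $\kappa(\rho)$ be the longest suffix of $\rho$ that is a prefix of a word in $D$. The *signature* of an open word $x$ is
$$\bigl(\mathrm{st}(\bar x),\ \mathrm{up}(x),\ \kappa(\mathrm{base}(x))\bigr).$$

▶ **Lemma 4.** *Let $x,x'$ be open words with the same signature, and let $y$ be a marked word. Then $xy$ and $x'y$ have the same status. If they are open, they have the same signature. If they are exits, then $\mathrm{out}(xy)=\mathrm{out}(x'y)$.*

**Proof.** Proper extensions of exits and void words are void, so by induction it suffices to treat $|y|=1$. For $y={\uparrow}$, the claim follows from the identity $\kappa(\rho A)=\kappa(\kappa(\rho)A)$.

Let $y=a\in\Sigma$. The steps after $\bar x$ and $\bar x'$ use the same transitions until they touch their cuts. If they do not touch them, both words remain open with equal signatures. Otherwise they touch them in the same state, which settles the case where both words are exits.

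It remains to consider, up to symmetry, the case where the cut is touched and $xa$ is open. Take $h,\sigma_0,\beta$ from Lemma 3 for this step. Since $h<\mathrm{cut}(x)$, we have $\mathrm{base}(x)=\sigma_0\mu$ for some $\mu$. Since $xa$ is open, $\beta=\mu\,\mathrm{up}(xa)$.

Thus $\mu$ is both a suffix of $\mathrm{base}(x)$ and a prefix of a word in $D$. It is therefore a suffix of $\kappa(\mathrm{base}(x))=\kappa(\mathrm{base}(x'))$, and hence of $\mathrm{base}(x')$. The step never reads $\sigma_0$; it only rewrites $\mu\,\mathrm{up}(x)$ into $\mu\,\mathrm{up}(xa)$. So the same transitions are taken after $\bar x'$, and $x'a$ is open with the same signature as $xa$. ◀

**Frames.** A *frame* is an open word $x$ such that $\mathrm{up}(x)$ is a suffix of a word in $D$. Frames have at most
$$N=n(K|D|+1)^2$$
signatures. The learner will not test whether a word is a frame. The next lemma guarantees this wherever it is needed.

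▶ **Lemma 5.**

*(a) The word ε is a frame. If $x$ is a frame that is not flat, then $x{\uparrow}$ is a frame.*

*(b) If $x$ is flat and $a\in\Sigma$, then $xa$ is a frame or an exit.*

*(c) If $v\in\Sigma^+$ and $x{\uparrow}v$ is an exit, then $xv$ is a frame or an exit.*

**Proof.** Part (a) is immediate. In (c), write $v=v'a$. The word $x{\uparrow}v'$ is open and $\mathrm{base}(x)$ is a prefix of $\mathrm{base}(x{\uparrow})$, so $xv'$ is open. Thus in both (b) and (c), the word in question is open or an exit.

Its last step contains a configuration of height $\mathrm{cut}(x)+1$. In (b) this is the first configuration, and in (c) it is the one touching the cut of $x{\uparrow}$. So Lemma 3 applies with $h\le\mathrm{cut}(x)$. If the word is open, the part of its stack above the cut is therefore a suffix of $\beta$. ◀

## 5 Learning DPDA with a single reset

We now instantiate the scheme of Section 3. The nodes are the frames and the exits, and initially $P=\emptyset$. The observation of a marked word $x$ consists of its status, together with

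- the values $|\mathrm{up}(x)|$ and $L(\bar x)$, if $x$ is open;
- the values $\pi(\mathrm{out}(x))$ for $\pi\in P$, if $x$ is an exit.

Stack-content queries on the prefixes of $\bar x$ determine the status and the split of the stack. Probes are evaluated by (1). So observations are computable in polynomial time.

By Lemma 4, frames with equal signatures are equivalent. Exits with equal exit states are equivalent too, as their proper extensions are void. Hence we can take $B=N+n$.

**Generating automata.** The table has an entry $\mathrm{wit}(s,e)$ for each non-flat frame selector $s$ and each exit selector $e$. A filled entry is a word in $\Sigma^+$ satisfying
$$s{\uparrow}\,\mathrm{wit}(s,e)\equiv e .$$

The hypothesis $\mathcal H$ has a stack symbol $\langle s\rangle$ for each frame selector $s$. Its states are the exit selectors, an initial state, a sink that reads all letters, and two *reading states* $\mathsf{read}_0$ and $\mathsf{read}_1$. Only $\mathsf{read}_1$ is accepting.

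Let $y\in\Sigma^+$ be such that $sy$ is a node. To *apply* $y$ to the top symbol $\langle s\rangle$ means the following. If $sy$ is a frame, replace $\langle s\rangle$ with $\langle[sy]\rangle$ and enter $\mathsf{read}_{L(\bar sy)}$. If $sy$ is an exit, pop $\langle s\rangle$ and enter the state $[sy]$.

The transitions of $\mathcal H$ are as follows. All except (T3) are ε-transitions.

- **(T1)** In the initial state with top $\bot$, push $\langle\varepsilon\rangle$ and enter $\mathsf{read}_{L(\varepsilon)}$.
- **(T2)** In a reading state with top $\langle s\rangle$, where $s$ is not flat, push $\langle[s{\uparrow}]\rangle$ and keep the state.
- **(T3)** In a reading state with top $\langle s\rangle$, where $s$ is flat, read a letter $a$ and apply $a$.
- **(T4)** In a state $e$ with top $\langle s\rangle$, where $\mathrm{wit}(s,e)$ is filled, apply $\mathrm{wit}(s,e)$.
- **(T5)** From every other head outside the sink, enter the sink.

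By Lemma 5, every word whose selector is requested here is a node. The construction therefore stops with $|S|\le B$.

Each use of (T2) decreases $|\mathrm{up}|$ of the top selector, so at most $K$ of them occur in a row. Each use of (T4) pops or enters a reading state. Thus $\mathcal H$ has no infinite ε-sequences, and it takes $O(K(|w|+1))$ transitions on a word $w$. It has at most $n+4$ states and $N$ stack symbols.

**Processing a counterexample.** We simulate $\mathcal H$ on the counterexample $w$, starting after (T1). Suppose that $\mathcal H$ has read $i$ letters and has the stack $\bot\langle s_0\rangle\cdots\langle s_k\rangle$. We keep frames $x_0,\dots,x_k$ and a *current word* $x$ satisfying three invariants.

- **(I1)** $x_j\equiv s_j$ for all $j$, $\ x_0\in\Sigma^*$, and $x_{j+1}\in x_j{\uparrow}\Sigma^*$ for $j<k$.
- **(I2)** In state $\mathsf{read}_b$, we have $x=x_k$ and $b=L(\bar x)$. In an exit state $e$, we have $x\in x_k{\uparrow}\Sigma^+$ and $x\equiv e$.
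- **(I3)** $|\bar x|\le i$ and $L(\bar x\,w_{>i})=L(w)$.

Initially $k=0$ and $x=x_0=\varepsilon$.

When $\mathcal H$ applies a word $y$ and $x_ky$ is a node, we *follow* it. We run $\mathrm{check}(x_k,s_k,y)$ and put $x:=x_ky$. If $x$ is a frame, it replaces $x_k$. If $x$ is an exit, then $k=\mathrm{cut}(x)\ge1$, and we discard $x_k$. The check ensures that $x\equiv[s_ky]$, so (I1) and (I2) are preserved.

There are three cases.

*Case 1: a reading state, and $s_k$ is not flat.* Then $x_k$ is not flat either. Run $\mathrm{check}(x_k,s_k,{\uparrow})$ and put $x:=x_{k+1}:=x_k{\uparrow}$. This is a frame by Lemma 5(a), and $\bar x$ does not change.

*Case 2: a reading state, $s_k$ is flat, and the next letter is $a$.* The word $x_ka$ is a node by Lemma 5(b). Follow the application of $a$. The word $\bar x\,w_{>i}$ does not change, so (I3) is preserved.

*Case 3: an exit state $e$.* Write $x=x_k{\uparrow}v$. As $x$ is an exit, $x_k$ and $s_k$ are not flat.

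Suppose first that $\mathrm{wit}(s_k,e)$ is empty or longer than $v$. Run $\mathrm{check}(x_k,s_k,{\uparrow}v)$. If it passes, then $s_k{\uparrow}v\equiv x\equiv e$, and we store $v$ in the entry. Since $|v|\le m$ by (I3), this is progress.

Otherwise let $v'=\mathrm{wit}(s_k,e)$, so that $|v'|\le|v|$, and run $\mathrm{check}(x_k,s_k,{\uparrow}v')$. If it passes, the word $x'=x_k{\uparrow}v'$ satisfies $x'\equiv e\equiv x$. Thus $x$ and $x'$ are equivalent exits with the same base $\rho=\mathrm{base}(x_k{\uparrow})$. Put $z=w_{>i}$ and ask for $L(\bar xz)$ and $L(\bar x'z)$.

- If the answers differ, then by (2) the probe $\pi_{\rho,z}$ separates $x$ from $x'$. We add it to $P$, which is progress.
- If they agree, we follow the application of $v'$. The word $x_kv'$ is a node by Lemma 5(c). Its erasure is $\bar x'$, so (I3) is preserved.

▶ **Lemma 6.** *If $\mathcal H$ classifies $w$ incorrectly, or enters the sink on $w$, then processing $w$ makes progress.*

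**Proof.** Suppose that it does not. Then the invariants hold throughout. Under the invariants, (T5) can be taken only because of an empty entry, and in that situation Case 3 makes progress. So $\mathcal H$ avoids the sink and ends in a state $\mathsf{read}_b$ with $i=|w|$. By (I2) and (I3), $b=L(\bar x)=L(w)$. ◀

**Complexity.** The table has at most $Nn$ entries, so Lemmas 1 and 6 bound the number of rounds polynomially. A current word has at most $m$ letters and $K(m+1)$ marks. A probe consists of a stack of height at most $K(m+1)$ and a suffix of a counterexample. Selectors and test words were bounded in Section 3. Hence each round takes polynomial time, and we have proved:

▶ **Theorem 7.** *Every DPDA $\mathcal T$ can be learned from membership, stack-content, reset and equivalence queries in time polynomial in $|\mathcal T|$ and the length of the longest counterexample. Every hypothesis is a DPDA with at most $n+4$ states and size polynomial in $|\mathcal T|$.*

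The learner needs no bound on $|\mathcal T|$, and the counterexamples may be arbitrary. If the teacher tests equivalence only on words of length at most $t$, the same algorithm returns a DPDA correct on these words in time polynomial in $|\mathcal T|$ and $t$. This extends the learning bound of [16, Theorem 10] to DPDA.

## 6 Learning without reading the stack

### 6.1 Real-time automata

Let $\mathcal T$ be an rt-DPDA. We run the algorithm of Section 5, starting with $P=\{\pi_F\}$, and implement its queries differently.

**Observations.** A step is now a single transition and changes only the top cell. Hence, for open $x$, the word $xa$ is open exactly when $|SC(\bar xa)|>\mathrm{cut}(x)$. So height queries determine statuses and the values $|\mathrm{up}(x)|$.

For an exit $e$, we have $\mathrm{out}(e)=\mathrm{st}(\bar e)$ and $\mathrm{base}(e)=SC(\bar e)$. The probe found in Case 3 is therefore $\pi_{SC(\bar x),z}$, and we store it as the pair $(\bar x,z)$. Its value on $\mathrm{out}(e)$ is the answer to the copy query $(\bar e,\bar x,z)$. Finally, $\pi_F(\mathrm{out}(e))=L(\bar e)$.

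**Real-time hypotheses.** If $s{\uparrow}v$ is an exit, its stack is $\mathrm{base}(s{\uparrow})$, so $sv$ is flat. The word ε is flat as well. Thus (T1) and (T4) always lead to a stable head without popping.

We obtain an rt-DPDA $\mathcal H'$ by merging transitions of $\mathcal H$. Each sequence of pushes (T2) is merged with the preceding transition (T3). Each transition (T1), (T4) or (T5) is merged with the next transition that reads a letter. Besides $\mathsf{read}_1$, we make the initial state accepting if $L(\varepsilon)=1$, and an exit state $e$ accepting if $L(\bar e)=1$.

Since $\pi_F\in P$, a filled entry $v=\mathrm{wit}(s,e)$ satisfies $L(\bar sv)=L(\bar e)$. So $\mathcal H'$ agrees with $\mathcal H$ on every word on which $\mathcal H$ avoids the sink. We submit $\mathcal H'$ to the teacher. Every counterexample to it satisfies the assumption of Lemma 6, and the analysis of Section 5 applies.

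▶ **Theorem 8.** *Every rt-DPDA $\mathcal T$ can be learned from membership, height, copy and equivalence queries, with rt-DPDA as hypotheses, in time polynomial in $|\mathcal T|$ and the length of the longest counterexample. The learner need not know $\Gamma$.*

### 6.2 Visibly pushdown automata

For DVPA, heights are determined by the input, so Theorem 8 already applies without height queries. We give a direct algorithm that also returns a DVPA, does not increase the number of states, and can use resets instead of copies.

The nodes are now all words over $\Sigma$. We put $\mathrm{obs}(x)=(\pi(\mathrm{st}(x)))_{\pi\in P}$, with $P=\{\pi_F\}$ initially. A probe $\pi_{SC(u),z}$ is evaluated by a copy query, and a probe $\pi_{\sigma,z}$ with explicit $\sigma$ by a reset query.

All checks will use ascending words, so all test words are ascending. The class of $x$ therefore depends only on $\mathrm{st}(x)$, and we can take $B=n$.

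**Generating automata.** The hypothesis $\mathcal H$ has the states $S$ and the stack alphabet $S\times\Sigma_c$. Its initial state is ε, and $s$ is accepting if $L(s)=1$.

For $g=(t,c)$ let $\hat g=tc$, and for $g=\bot$ let $\hat g=\varepsilon$. The table has an entry $\mathrm{wit}(g,s)$ for each such $g$ and each $s\in S$. A filled entry satisfies
$$\hat g\;\mathrm{wit}(g,s)\equiv s .$$
It is grounded if $g=\bot$, and well-matched otherwise. The transitions from $s$ are as follows.

- On a local letter $a$, go to $[sa]$.
- On a call $c$, go to $[sc]$ and push $(s,c)$.
- On a return $r$ with top $g$, go to $[\hat g\,\mathrm{wit}(g,s)\,r]$. If the entry is empty, go to ε.

**Processing a counterexample.** Suppose that after $i$ letters of $w$, the hypothesis is in the configuration $(s,\bot(t_1,c_1)\cdots(t_k,c_k))$. We keep a current word
$$x=v_0c_1v_1\cdots c_kv_k,$$
with $v_0$ grounded and $v_1,\dots,v_k$ well-matched, such that:

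- **(J1)** $x\equiv s$, and $v_0c_1\cdots v_{j-1}\equiv t_j$ for $1\le j\le k$.
- **(J2)** $L(x\,w_{>i})=L(w)$.
- **(J3)** $|x|\le i$.

Initially $x=\varepsilon$. If the next letter $a$ is local or a call, run $\mathrm{check}(x,s,a)$ and put $x:=xa$.

Let the next letter be a return $r$, and let $g$ be the top symbol. Write $x=uv$ with $v=v_k$. If $k\ge1$, then $g=(t,c)$ and $u=u'c$ with $u'\equiv t$. If $k=0$, then $u=\hat g=\varepsilon$, and the checks below are omitted because their conclusions hold trivially.

1. If $\mathrm{wit}(g,s)$ is empty or longer than $v$, run $\mathrm{check}(u',t,cv)$. If it passes, then $\hat gv\equiv x\equiv s$. Store $v$ in the entry, which is progress.
2. Otherwise let $v'=\mathrm{wit}(g,s)$. Run $\mathrm{check}(u',t,cv')$ and $\mathrm{check}(u',t,cv'r)$. If they pass, then $uv'\equiv s\equiv uv$ and $uv'r\equiv\hat gv'r$.
3. Put $z=w_{>i}$. If $L(uvz)=L(uv'z)$, put $x:=uv'r$ and continue. The invariants are preserved.
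4. Otherwise, observe that $SC(uv)=SC(uv')=SC(u)$. Hence the probe $\pi_{SC(u),z}$ separates the equivalent words $uv$ and $uv'$. Add it to $P$, which is progress.

Processing cannot reach the end of $w$. Otherwise (J1) and (J2) would give $L(s)=L(x)=L(w)$, and $w$ would not be a counterexample.

**Resets instead of copies.** With reset queries alone, we cannot name $SC(u)$ in item 4. However, any stack that separates the two states will do, and we can build one from the bottom up.

▶ **Lemma 9.** *In item 4, at most $2k|\Gamma|$ reset queries suffice to find a stack $\sigma$ of height $k+1$ with $\pi_{\sigma,z}(\mathrm{st}(uv))\ne\pi_{\sigma,z}(\mathrm{st}(uv'))$.*

**Proof.** For $k=0$, take $\sigma=\bot$. Otherwise let $u_j=v_0c_1\cdots c_jv_j$ for $j<k$, let $u_k=u$, and write $u=u_jy_j$. Call a stack $\sigma$ *good at $j$* if the reset queries $(u_j,\sigma,y_jvz)$ and $(u_j,\sigma,y_jv'z)$ have different answers.

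The stack $\bot=SC(u_0)$ is good at $0$. Let $\sigma$ be good at $j<k$. The word $u_{j+1}$ extends $u_j$ by one call and a well-matched word. This extension leads from $(\mathrm{st}(u_j),\sigma)$ to $(\mathrm{st}(u_{j+1}),\sigma\gamma)$ for some $\gamma\in\Gamma$. So $\sigma\gamma$ is good at $j+1$, and we find a good extension of $\sigma$ by trying all symbols of $\Gamma$.

Finally, let $\sigma$ be good at $k$. From $(\mathrm{st}(u),\sigma)$, the well-matched words $v$ and $v'$ lead to $(\mathrm{st}(uv),\sigma)$ and $(\mathrm{st}(uv'),\sigma)$. Exactly one of these configurations accepts $z$. ◀

The table has at most $n(n|\Sigma_c|+1)$ entries, and all words involved have length $O(n(m+1))$. Lemma 1 now gives:

▶ **Theorem 10.** *Every DVPA $\mathcal T$ can be learned, in time polynomial in $|\mathcal T|$ and the length of the longest counterexample, from membership and equivalence queries together with either*

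*(i) copy queries, without knowledge of $\Gamma$, or*

*(ii) reset queries, with $\Gamma$ known.*

*Every hypothesis is a DVPA with at most $n$ states and $n|\Sigma_c|$ stack symbols.*

## 7 Active learning with compressed representation

Shortest counterexamples for DVPA can be exponentially long. Following [16], we compress them by grammars, and show that this too requires no reading of the stack.

**Compressed words.** We use acyclic grammars with one rule per nonterminal, of the form
$$X\to\varepsilon,\qquad X\to a,\qquad X\to cYr,\qquad\text{or}\qquad X\to YZ,$$
where $a$ is local, $c$ is a call and $r$ is a return. Each nonterminal derives one well-matched word.

A *compressed word* is such a grammar together with a sequence $X_0b_1X_1\cdots b_dX_d$, where $b_1,\dots,b_d$ are the unmatched letters of the represented word. We call $d$ the *width*. The *size* is $d$ plus the number of rules. This is a visibly straight-line program in the sense of [16] whose unmatched letters are listed explicitly. In this section all input words in queries and counterexamples are compressed. Stacks in reset queries remain explicit.

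Concatenating words of widths $d$ and $d'$ takes $O(d+d'+1)$ new rules and gives width at most $d+d'$. A word of size $M$ has length $2^{O(M)}$. By following one branch of its derivation tree, we can express any given prefix or suffix as a concatenation of $O(M)$ letters and nonterminals. The prefix or suffix thus has width $O(M)$ and needs a number of new rules polynomial in $M$.

The following lemma is the standard summary construction; compare [16, Lemma 11].

▶ **Lemma 11.** *A teacher who knows the DVPA $\mathcal T$ can answer compressed membership, copy, reset and equivalence queries in polynomial time. For hypotheses with at most $n$ states, it can return counterexamples of size $O(n^4)$.*

**Proof.** For each nonterminal, compute bottom-up the map $Q\to Q$ induced by its word. A run on a compressed word can then be evaluated along its sequence, with an explicit stack. This answers the first three kinds of queries.

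For equivalence, form the product of the two DVPA, with a state set $R$ of size at most $n^2$. Compute the pairs of states connected by a well-matched word. Start from identical pairs and local transitions, and close under composition and under enclosing in a call and a matching return. Record one rule when a pair is first found.

Every word is a sequence of well-matched words separated first by returns read on $\bot$ and then by unmatched calls. So it suffices to search a graph on two copies of $R$, one for each phase, for a state in which exactly one component accepts. A simple path has fewer than $2|R|$ edges and yields a counterexample of size $O(|R|^2)$. ◀

**The learner.** We modify the algorithm of Section 6.2 by dropping (J3) and writing only into empty entries. By Lemma 1, the number of rounds is then polynomial in $|\mathcal T|$ alone. It remains to process a counterexample $w$ of size $M$ without expanding it.

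Let $x(i)$ be the current word after $i$ letters when all checks and membership tests are skipped. It is defined as long as $\mathcal H$ has not used an empty entry. Call $i$ *sound* if $x(i)$ is defined and satisfies (J1) and (J2).

The position $0$ is sound, and $|w|$ is not. Binary search, with $O(M)$ soundness tests, finds a sound $i$ such that $i+1$ is not sound. We process the single letter $w[i+1]$, starting from $x(i)$ and performing all tests. This makes progress, since otherwise it would show that $i+1$ is sound.

**Computing current words.** Let $X$ be a nonterminal in the representation of the prefix of length $i$, and let $s\in S$. The run of $\mathcal H$ on $X$ from $s$ does not depend on the stack. We compute bottom-up its last state $s\cdot X$ and whether it uses an empty entry. If it does not, it extends the current word by a well-matched word $X^s$, given as follows:

| Rule for $X$ | Rule for $X^s$ |
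|---|---|
| $X\to\varepsilon$ or $X\to a$ | the same right-hand side |
| $X\to YZ$ | $X^s\to Y^s\,Z^{s\cdot Y}$ |
| $X\to cYr$ | $X^s\to c\ \mathrm{wit}\bigl((s,c),[sc]\cdot Y\bigr)\ r$ |

We then scan the sequence representing the prefix. In state $s$, a nonterminal $X$ appends $X^s$, and an unmatched call appends itself. An unmatched return $r$ replaces the whole current word with $\mathrm{wit}(\bot,s)\,r$.

This computes $x(i)$ and the configuration of $\mathcal H$, or shows that $x(i)$ is undefined. The number $k$ of unmatched calls is $O(M)$. So testing soundness, processing one letter, and applying Lemma 9 all take polynomially many queries and concatenations.

**Complexity.** We store all words over one growing grammar, and first bound their widths.

- Entries $\mathrm{wit}((t,c),s)$ have width $0$.
- A new entry $\mathrm{wit}(\bot,s)$ is well-matched, or it is an older such entry followed by a return and a well-matched word. An epoch has at most $n$ such entries, so their widths are below $n$.
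- A new selector is either $\mathrm{wit}(\bot,s)\,r$ or an older selector extended by a word of width at most $1$. So selectors have width at most $2n$.
- A new test word extends an older one by a word of width at most $1$. So test words have width at most $n$.

Let $M$ now bound the sizes of all counterexamples so far. Current words, and the words stored in probes, have width $O(n+M)$. Consequently, the number of rules added in one round is polynomial in $|\mathcal T|$ and $M$, independently of how large the grammar already is. The whole grammar therefore has polynomial size. Together with Lemma 11, this proves:

▶ **Theorem 12.** *With compressed words, both variants of Theorem 10 hold with running time polynomial in $|\mathcal T|$ and the size of the largest compressed counterexample. With the teacher of Lemma 11, the learner and the teacher together run in time polynomial in $|\mathcal T|$ alone.*

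## 8 Future work

One stack replacement per query, together with reading the stack, suffices to learn all DPDA. For DVPA, the replacement alone suffices. We close with two limitations of these results.

**Efficient teachers beyond DVPA.** Theorems 7 and 8 bound the work of the learner in terms of the counterexamples it receives. They do not bound the length of those counterexamples or the cost of finding them. Our hypotheses are closely related to the target, and it would be interesting to know whether this can be used to extend Theorem 12 to rt-DPDA.

**Fewer equivalence queries.** With uncompressed words, we keep queries short by replacing witnesses with shorter ones. As a result, our bound on the number of equivalence queries depends on $m$. We do not know whether this dependence can be removed for DPDA while keeping the running time polynomial.
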